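\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\I}{\mathrm{I}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\hh}{\mathrm{h}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Indirect Adaptive Control with Feedthrough and $\sigma$-Modification:\\ The Exact Plant-Independent Gain Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedthrough in the update law damps oscillations of the weights in indirect adaptive control. Together with a $\sigma$-modification with damping matrix $\Sigma>0$, it is known to give ultimate boundedness for feedthrough gains $0\le K<4\Sigma^{-1}$. For single-input error systems with matched uncertainty, we determine all symmetric gains that give uniform ultimate boundedness for every nominally stable plant, every locally bounded regressor and every bounded disturbance. They are the gains for which the update law is positive real, boundary included. The resulting bounds are explicit. Let $K\ge0$, let $k_-\le k_+$ be the extreme eigenvalues of $\Sigma K$, and let $\kappa$ be the ratio of the extreme eigenvalues of $\Gamma\Sigma$, where $\Gamma>0$ is the adaptation rate. The guarantee holds for all $\Gamma$ with a given $\kappa$ if and only if $(\kappa-1)(\sqrt{k_+}-\sqrt{k_-})\le2(\kappa+1)$. It holds for all $\Gamma$ if and only if $\sqrt{k_+}-\sqrt{k_-}\le2$. Hence only the spread of the feedthrough gain is limited, and its size may be arbitrary. With two or more weights, the constant $4$ in the known condition cannot be increased.
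\end{abstract}

\section{Introduction}
An indirect adaptive controller compensates a structured uncertainty by means of weights that an update law generates from the control error. If the update law is a pure integrator, bounded disturbances can make these weights drift. The $\sigma$-modification of \citet{IK84} prevents the drift by damping the integrator, and additional feedthrough of the error term reduces the oscillations that come with fast adaptation. In simple adaptive control, see \citet{KBS98}, the damping acts only on the integral part of the weights. In the proportional integral (PI) update law studied by \citet{KR24}, it acts on the complete weights, which couples the feedthrough gain $K$ to the damping $\Sigma$ and the adaptation rate $\Gamma$. Their main theorem gives uniform ultimate boundedness for all $\Gamma,\Sigma>0$ and $0\le K<4\Sigma^{-1}$. It extends a result of \citet{W24}, which requires diagonal $\Gamma,\Sigma$ and $K<\Sigma^{-1}$. We know of no larger range for this law, and neither result says whether an upper bound on $K$ is needed. The natural tool for this question is passivity. Positive real update laws are classical in the hyperstability approach, see \citet[Section~3.3.3]{LLMK11} and, more recently, \citet{AVBBL24}. There, positive realness is a sufficient condition for discrete-time laws that contain an integrator. Converse passivity theorems, such as those of \citet{KS18}, concern finite-gain stability against all passive operators. They do not provide a destabilizing loop made of a linear single-input plant and a static regressor.

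This paper finds the exact set of gains for which the conclusion of \citet{KR24} holds for all plants and regressors. Section~\ref{sec:system} fixes the setting. Section~\ref{sec:exact} characterizes the set by positive realness of the update law and by a linear matrix inequality (LMI). No strictness is required, and $K$ may be singular. Section~\ref{sec:div} proves necessity: outside the set, every plant of order at least two has a divergent solution for some smooth bounded regressor once the adaptation is fast enough. Section~\ref{sec:spectral} derives the sharp bound in terms of the eigenvalues of $\Sigma K$ and $\Gamma\Sigma$. Section~\ref{sec:free} gives the exact condition that is independent of $\Gamma$. It contains the range $0\le K<4\Sigma^{-1}$ and admits arbitrarily large gains. Section~\ref{sec:example} compares the bounds for a second order plant.

\textit{Notations.} We write $\mathrm S^n$ for the real symmetric $n\times n$ matrices, $\I$ for an identity matrix and $M^\hh$ for the conjugate transpose of $M$. Inequalities between Hermitian matrices refer to the semidefinite order. For a matrix with real spectrum, $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues. The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces.

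\section{System and Assumptions}\label{sec:system}
As in \citet{KR24}, the error system and the adaptive control are
\begin{align}\label{eq:plant}
\dot e=Ae+B\big(u_{\mathrm{adapt}}+W^\top\beta(e)+\eta\big),\qquad u_{\mathrm{adapt}}=-\hat W^\top\beta(e).
\end{align}
Here $e(t)\in\R^n$, the regressor $\beta:\R^n\to\R^m$ is known, the weights $W\in\R^m$ are constant and unknown, and $\eta$ is measurable with $|\eta(t)|\le\eta^\star<\infty$. By a \emph{plant} of order $n$ we mean a triple $(A,B,P)$ with $A\in\R^{n\times n}$, $0\neq B\in\R^n$, $0<P\in\mathrm S^n$ and
\begin{align}\label{eq:lyap}
Q=-(A^\top P+PA)>0.
\end{align}
In particular, $A$ is Hurwitz.

\begin{assum}\label{as:beta}
The regressor is locally bounded, that is, $\|\beta(x)\|\le\alpha_\beta(\|x\|)$ on $\R^n$ for some non-decreasing $\alpha_\beta:[0,\infty)\to[0,\infty)$.
\end{assum}

With $y=B^\top Pe$ and $q=\beta(e)y$, the PI update law is
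\begin{align}\label{eq:law}
\hat W=Kq+z,\qquad \dot z=\Gamma(q-\Sigma\hat W).
\end{align}
Throughout, $\Gamma,\Sigma,K\in\mathrm S^m$ and $\Gamma,\Sigma>0$. The integral form used by \citet{KR24} corresponds to $z(0)=0$. Our boundedness results allow any initial value of $z$, and all our divergent solutions have $z(0)=0$.

Solutions are locally absolutely continuous and satisfy the equations almost everywhere. The estimates below hold for every solution on its interval of existence. For continuous $\beta$, solutions exist, and bounded ones extend to all future times.

\begin{defn}
The closed loop \eqref{eq:plant}, \eqref{eq:law} is \emph{uniformly ultimately bounded} (UUB) if there is $r>0$ such that for each $r_0>0$ there is $T\ge0$, independent of $t_0$, with
\[
\|(e,z)(t_0)\|\le r_0\ \Longrightarrow\ \|(e,z)(t)\|\le r\quad\text{for } t\ge t_0+T,
\]
see \citet{Kh02}. The gains $(\Gamma,\Sigma,K)$ are \emph{admissible} if the closed loop is UUB for every plant, every $\beta$ satisfying Assumption~\ref{as:beta}, every $W$ and every bounded $\eta$.
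\end{defn}

By Assumption~\ref{as:beta}, a bound on $(e,z)$ gives a bound on $(e,\hat W)$ and vice versa. The main theorem of \citet{KR24} therefore states that all gains with $0\le K<4\Sigma^{-1}$ are admissible.

\section{Results}
The update law maps $q$ to $\hat W$ with the transfer matrix
\begin{align}\label{eq:H}
H(s)=(s\I+\Gamma\Sigma)^{-1}(sK+\Gamma).
\end{align}
For $\omega\in\R$ and $X\in\mathrm S^m$, define
\begin{align}
\Pi(\omega)&=2\Sigma+\jj\omega\big(\Gamma^{-1}K\Sigma-\Sigma K\Gamma^{-1}\big)+2\omega^2\Gamma^{-1}K\Gamma^{-1},\label{eq:Pi}\\
L(X)&=\begin{pmatrix}2\Sigma&X\Gamma-\I-\Sigma K\\ \Gamma X-\I-K\Sigma&2K\end{pmatrix}.\label{eq:L}
\end{align}
With $F=\jj\omega\Gamma^{-1}+\Sigma$ we have $FH(\jj\omega)=\jj\omega\Gamma^{-1}K+\I$, and thus
\begin{align}\label{eq:PR}
F\big(H(\jj\omega)+H(\jj\omega)^\hh\big)F^\hh=\Pi(\omega).
\end{align}
Since $-\Gamma\Sigma$ is Hurwitz, $H$ is positive real if and only if $\Pi(\omega)\ge0$ for all $\omega\in\R$.

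\begin{rem}\label{rem:norm}
Replace $\beta$ by $\Sigma^{-1/2}\beta$, multiply $W,\hat W,z$ by $\Sigma^{1/2}$, and replace the gains by
\[
\big(\Sigma^{1/2}\Gamma\Sigma^{1/2},\ \I,\ \Sigma^{1/2}K\Sigma^{1/2}\big).
\]
This preserves the form of \eqref{eq:plant}, \eqref{eq:law}, the error $e$, and the eigenvalues of $\Gamma\Sigma$ and $\Sigma K$. If $X$ is replaced by $\Sigma^{-1/2}X\Sigma^{-1/2}$, then $\Pi$ and $L$ undergo congruences with $\Sigma^{-1/2}$ and $\diag(\Sigma^{-1/2},\Sigma^{1/2})$, respectively. We may therefore assume $\Sigma=\I$ in the proofs.
\end{rem}

\subsection{Admissible Gains of the Proportional Integral Update Law}\label{sec:exact}
\begin{thm}\label{thm:main}
Let $\Gamma,\Sigma,K\in\mathrm S^m$ with $\Gamma,\Sigma>0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The gains $(\Gamma,\Sigma,K)$ are admissible.
\item[(ii)] $\Pi(\omega)\ge0$ for all $\omega\in\R$.
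\item[(iii)] The LMI $L(X)\ge0$ has a solution $0<X\in\mathrm S^m$.
\end{enumerate}
Each of them implies $K\ge0$.
\end{thm}

The LMI is not strict, so the quadratic function it provides need not decrease for large $z$. We repair this by adding the logarithm of a second function. Adding an auxiliary function to a weak Lyapunov function is a known strategy, see \citet{MM09}. The auxiliary function $U$ below is the Lyapunov function of \citet{KR24}.

\begin{proof}
The implication (i)$\Rightarrow$(ii) follows from Theorem~\ref{thm:div}(a) in the next subsection, and (ii)$\Rightarrow$(iii) is Lemma~\ref{lem:kyp} in the Appendix. Assume (iii) and $\Sigma=\I$. The lower right block of $L(X)$ gives $K\ge0$. We prove (i) in three steps.

\emph{Step 1: a weak Lyapunov function.} Put
\[
\bar q=q-\tfrac12W,\quad \bar W=\hat W-\tfrac12W,\quad w=(\Gamma X)^{-1}\big(z-\tfrac12(\I-K)W\big),\quad v=\bar q+w.
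\]
Then \eqref{eq:law} becomes $X\dot w=\bar q-\bar W$ and $\bar W=\Gamma Xw+K\bar q$. The function
\[
V=e^\top Pe+\big(w-\tfrac12W\big)^\top X\big(w-\tfrac12W\big)
\]
is nonnegative and radially unbounded in $(e,z)$. Along solutions,
\begin{align*}
\dot V&=-e^\top Qe+2y\eta-2\big(\bar q+\tfrac12W\big)^\top\big(\bar W-\tfrac12W\big)+2\big(w-\tfrac12W\big)^\top(\bar q-\bar W)\\
&=-e^\top Qe+2y\eta+\tfrac12\|W\|^2-2v^\top\bar W+2w^\top\bar q.
\end{align*}
Insert $\bar q=v-w$ and $\bar W=\Gamma Xw+K(v-w)$, and write $\zeta=(w^\top\ v^\top)^\top$. This gives
\begin{align}\label{eq:dV}
\dot V=-e^\top Qe+2y\eta+\tfrac12\|W\|^2-\zeta^\top L(X)\zeta.
\end{align}
We have $2y\eta\le\frac12e^\top Qe+c_\eta$ with $c_\eta=2(\eta^\star)^2B^\top PQ^{-1}PB$. With $c_0=c_\eta+\|W\|^2$, it follows that
\begin{align}\label{eq:dV2}
\dot V\le-\tfrac12e^\top Qe+c_0.
\end{align}

\emph{Step 2: the auxiliary function.} Let $\tilde z=z-W$ and $U=e^\top Pe+\tilde z^\top\Gamma^{-1}\tilde z$. Then
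\begin{align*}
\dot U&=-e^\top Qe+2y\eta-2\tilde z^\top(\tilde z+W)-2q^\top Kq-2\tilde z^\top Kq\\
&\le-\tfrac12e^\top Qe-\|\tilde z\|^2+c_0-2q^\top Kq-2\tilde z^\top Kq.
\end{align*}
Since $K\ge0$, completing the square bounds the sum of the last two terms by $\frac12\tilde z^\top K\tilde z$. The same sum is also at most $\frac12\|\tilde z\|^2+2\|Kq\|^2$. Hence there are constants $a,b>0$ such that both of the following hold:
\begin{align}
\dot U&\le a(1+U),\label{eq:dU1}\\
\dot U&\le-2bU+c_0+2\|Kq\|^2.\label{eq:dU2}
\end{align}

\emph{Step 3: combination.} Let $\mu=(c_0+1)/b$ and
\[
\mathcal V=V+\mu\ln(1+U).
\]
Choose $R>0$ with $\frac12\lambda_{\min}(Q)R^2=c_0+1+\mu a$. If $\|e\|\ge R$, then \eqref{eq:dV2} and \eqref{eq:dU1} give $\dot{\mathcal V}\le-1$. If $\|e\|\le R$, then Assumption~\ref{as:beta} and \eqref{eq:dU2} give
\[
\dot U\le-2bU+c_1,\qquad c_1=c_0+2\big(\|K\|\,\alpha_\beta(R)\,\|PB\|\,R\big)^2.
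\]
If in addition $U\ge U_0=1+c_1/b$, then $\dot U\le-b(1+U)$, and so $\dot{\mathcal V}\le c_0-\mu b=-1$.

Thus $\dot{\mathcal V}\le-1$ outside the compact set $\{U\le U_0\}$. Let $\xi$ be the maximum of $\mathcal V$ on that set. Then $\dot{\mathcal V}\le-1$ whenever $\mathcal V>\xi$, and therefore
\[
\mathcal V(t)\le\max\{\xi,\ \mathcal V(t_0)-(t-t_0)\}\quad\text{for }t\ge t_0.
\]
As $\mathcal V$ is continuous and radially unbounded in $(e,z)$, the closed loop is UUB.
\end{proof}

\begin{rem}
The choice $X=\Gamma^{-1}$ gives $V$ the same quadratic part as $U$. By a Schur complement, $L(\Gamma^{-1})\ge0$ is equivalent to $0\le K\le4\Sigma^{-1}$. The known range thus belongs to one particular solution of the LMI. Note also that the proof of (iii)$\Rightarrow$(i) applies unchanged to a time-varying regressor with $\|\beta(t,x)\|\le\alpha_\beta(\|x\|)$.
\end{rem}

Theorem~\ref{thm:main} tells how far a given feedthrough gain can be scaled.

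\begin{cor}\label{cor:margin}
For fixed $\Gamma,\Sigma>0$, the admissible $K$ form a closed convex set that contains $0$. This set does not change if $\Gamma$ is multiplied by a positive scalar. For $0\le K_{\mathrm b}\in\mathrm S^m$, let
\[
C=\Gamma^{-1}K_{\mathrm b}\Sigma-\Sigma K_{\mathrm b}\Gamma^{-1},\quad D_\nu=\Sigma+\nu^2\Gamma^{-1}K_{\mathrm b}\Gamma^{-1},\quad
\varsigma=\sup_{\nu>0}\ \nu\big\|D_\nu^{-1/2}CD_\nu^{-1/2}\big\|.
\]
Then $K=\alpha K_{\mathrm b}$ with $\alpha>0$ is admissible if and only if $\alpha\varsigma^2\le4$. In particular, all $\alpha>0$ are admissible if and only if $\Gamma^{-1}K_{\mathrm b}\Sigma$ is symmetric.
\end{cor}

\begin{proof}
The matrix $\Pi(\omega)$ is affine in $K$ and equals $2\Sigma$ for $K=0$. Scaling $\Gamma$ only rescales $\omega$. For $K=\alpha K_{\mathrm b}$ and $\nu=\sqrt\alpha\,\omega$ we have $\Pi=2D_\nu+\jj\sqrt\alpha\,\nu C$. The matrix $\jj D_\nu^{-1/2}CD_\nu^{-1/2}$ is Hermitian. Hence $\Pi\ge0$ holds at both $\nu$ and $-\nu$ if and only if $\sqrt\alpha\,|\nu|\,\|D_\nu^{-1/2}CD_\nu^{-1/2}\|\le2$.
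\end{proof}

The symmetric case includes diagonal gains, for which $H$ consists of scalar lead-lag elements and is obviously positive real. It also includes every $K\ge0$ when $\Gamma\Sigma$ is a multiple of the identity. The next result shows that the usual performance estimates of the $\sigma$-modification carry over to the enlarged range.

\begin{cor}\label{cor:perf}
Let the gains be admissible, and consider a solution on $[0,\infty)$ for any plant and any regressor satisfying Assumption~\ref{as:beta}.
\begin{enumerate}
\item[(a)] If $\eta\equiv0$, then $\limsup_{T\to\infty}\frac1T\int_0^Te^\top Qe\,\mathrm dt\le\frac12W^\top\Sigma W$.
\item[(b)] If $(1-\delta)^{-1}K$ is also admissible for some $\delta\in(0,1)$, then
\[
\|(e,z)(t)\|^2\le\bar c\,\big(\exp(-ct)\,\|(e,z)(0)\|^2+\|W\|^2+(\eta^\star)^2\big),
\]
where $c,\bar c>0$ depend only on the plant, the gains and $\delta$.
\end{enumerate}
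\end{cor}

\begin{proof}
Let $\Sigma=\I$. Integrating \eqref{eq:dV} gives (a). For (b), let $X_1>0$ solve the LMI for $(1-\delta)^{-1}K$. The matrix \eqref{eq:L} is jointly affine in $(K,X)$ and equals $\diag(2\I,0)$ at $(0,\Gamma^{-1})$. So $X=(1-\delta)X_1+\delta\Gamma^{-1}$ satisfies
\[
\zeta^\top L(X)\zeta\ge2\delta\|w\|^2\ge\delta\big\|w-\tfrac12W\big\|^2-\tfrac\delta2\|W\|^2.
\]
Now \eqref{eq:dV} gives $\dot V\le-cV+c_0$ with $c=\min\{\lambda_{\min}(Q)/(2\lambda_{\max}(P)),\,\delta/\lambda_{\max}(X)\}$. The claim follows from the comparison principle, because $V$ is a positive definite quadratic form in $e$ and $z-\frac12(\I-K+\Gamma X)W$.
\end{proof}

\subsection{Divergence for the Remaining Gains}\label{sec:div}
If condition (ii) fails, the update law delivers energy for a suitable oscillating input $q$. We show that a single-input plant and a static regressor can produce this input.

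\begin{thm}\label{thm:div}
Suppose that $\Pi(\omega)\not\ge0$ for some $\omega\in\R$, and let $(A,B,P)$ be any plant of order $n\ge2$. Let $W=0$, $\eta\equiv0$ and $z(0)=0$. There are $\gamma_0,\lambda>0$ such that the following holds for each $\gamma\ge\gamma_0$.
\begin{enumerate}
\item[(a)] For the plant $(A/\gamma,B,P)$ and the gains $(\Gamma,\Sigma,K)$, there is a bounded $C^\infty$ regressor for which a solution satisfies $\inf_{t\ge0}\exp(-\lambda t)\|e(t)\|>0$.
\item[(b)] For the plant $(A,B,P)$ and the gains $(\gamma\Gamma,\Sigma,K)$, the same is true with $\gamma\lambda$ in place of $\lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Sigma=\I$ and $\varepsilon=1/\gamma$. We construct the signals first and the regressor afterwards.

\emph{Step 1: the signals of the update law.} By \eqref{eq:PR}, there are $\omega\in\R$ and $x\in\mathbb C^m$ with $\re\{x^\hh H(\jj\omega)x\}<0$. Here $\omega\ne0$, since $\Pi(0)>0$. For $0<\lambda<\lambda_{\min}(\Gamma)$ and $s=\lambda+\jj\omega$, feed $q(t)=\re\{x\exp(st)\}$ into \eqref{eq:law} with $z(0)=0$. The output is
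\[
\hat W(t)=\re\{H(s)x\exp(st)\}-\exp(-\Gamma t)\re\{(H(s)-K)x\}.
\]
Let $p=-q^\top\hat W$. The contribution of the second term of $\hat W$ to $p$ is integrable on $[0,\infty)$. Hence $2\int_0^tp$ differs by a bounded function from
\[
\phi(t)=\exp(2\lambda t)\big(h_0-\re\{h_1\exp(2\jj\omega t)\}\big),\qquad
h_0=-\frac{\re\{x^\hh H(s)x\}}{2\lambda},\quad h_1=\frac{x^\top H(s)x}{2s}.
\]
As $\lambda\searrow0$, we have $h_0\to\infty$, while $h_1$ stays bounded. Fix $\lambda$ with $h_0>|h_1|$. Then fix $E_0$ so large that $E(t)=E_0+2\int_0^tp\ge\phi(t)$ for $t\ge0$. For some $\underline E,\overline E>0$ we obtain
\begin{align}\label{eq:E}
\underline E\exp(2\lambda t)\le E(t)\le\overline E\exp(2\lambda t),\qquad t\ge0.
\end{align}
Nothing in this step depends on $\varepsilon$.

\emph{Step 2: the error trajectory.} After a linear change of the state coordinates, which leaves $y$ unchanged, we have $P=\I$ and $B=(b_1\ 0\ \cdots\ 0)^\top$ with $b_1>0$. Split $e$ into $e_1\in\R$ and $e_2\in\R^{n-1}$, and write $(a_{21}\ A_{22})$ for the last $n-1$ rows of $A$. On the half-space $e_1>0$, consider
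\begin{align}\label{eq:aux}
\dot e=\varepsilon Ae+B\,\frac{p(t)}{B^\top e},\qquad \|e(0)\|^2=E_0,\quad\|e_2(0)\|=\varepsilon<\sqrt{E_0}.
\end{align}
We have $\frac{\mathrm d}{\mathrm dt}\|e\|^2=-\varepsilon e^\top Qe+2p$ and $\dot e_2=\varepsilon(a_{21}e_1+A_{22}e_2)$. As long as the solution exists, the first equation gives $\|e\|^2\le E$. Inserting this and \eqref{eq:E} into both equations yields
\begin{align}\label{eq:est}
\|e(t)\|^2\ge\Big(\underline E-\frac{\varepsilon\|Q\|\overline E}{2\lambda}\Big)\exp(2\lambda t),\qquad
\|e_2(t)\|\le\varepsilon\Big(1+\frac{\|A\|\overline E^{1/2}}{\lambda}\Big)\exp(\lambda t).
\end{align}
For all small $\varepsilon$, it follows that $e_1(t)^2\ge\frac12\underline E\exp(2\lambda t)$. On bounded time intervals the solution therefore stays in a compact subset of the half-space. So it exists for all $t\ge0$, and it is smooth. The function
\[
\beta_\star(t)=q(t)/\big(B^\top e(t)\big)
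\]
is smooth and bounded. It satisfies $q=\beta_\star y$, and \eqref{eq:aux} reads $\dot e=\varepsilon Ae-B\hat W^\top\beta_\star$. For (a), it remains to find a regressor with $\beta(e(t))=\beta_\star(t)$.

\emph{Step 3: the regressor.} We first find a smooth function $\vartheta:\R^n\to\R$ whose derivative along $e(t)$ is positive. If $a_{21}\ne0$, take $\vartheta(e)=a_{21}^\top e_2$. By \eqref{eq:est}, $\|e_2\|/e_1=O(\varepsilon)$ uniformly in $t\ge0$. Thus, for small $\varepsilon$,
\[
\dot\vartheta=\varepsilon\big(\|a_{21}\|^2e_1+a_{21}^\top A_{22}e_2\big)>0.
\]
If $a_{21}=0$, take $\vartheta(e)=-\|e_2\|^2$. Then $e_2(t)=\exp(\varepsilon A_{22}t)e_2(0)\ne0$, and $\dot\vartheta=-\varepsilon e_2^\top(A_{22}+A_{22}^\top)e_2>0$ by \eqref{eq:lyap}.

The formulas for $q$ and $p$ make sense for negative times. Continue $e$ and $\beta_\star$ to an interval $[-t_1,\infty)$, $t_1>0$, on which $e_1>0$ and $\dot\vartheta>0$ still hold. The map $t\mapsto\vartheta(e(t))$ takes $(-t_1,\infty)$ onto an open interval $J$ and has a smooth inverse $\psi$. The set $\mathcal C=\{e(t):t\ge0\}$ is closed because $\|e(t)\|\to\infty$, and it lies in the open set $\mathcal O=\vartheta^{-1}(J)$. Hence there is a smooth $\chi:\R^n\to[0,1]$ that equals one on $\mathcal C$ and has its support in $\mathcal O$, see \citet[Chapter~2]{Lee13}. Set
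\[
\beta=\chi\cdot(\beta_\star\circ\psi\circ\vartheta)\ \text{ on }\mathcal O,\qquad \beta=0\ \text{ elsewhere}.
\]
This regressor is smooth and bounded, and $\beta(e(t))=\beta_\star(t)$ for $t\ge0$. This proves (a).

\emph{Step 4: scaling.} Put $e^\gamma(t)=\gamma^{-1/2}e(\gamma t)$, $z^\gamma(t)=z(\gamma t)$ and $\beta^\gamma(\cdot)=\gamma^{1/2}\beta(\gamma^{1/2}\,\cdot)$. Then $\beta^\gamma(e^\gamma(t))B^\top Pe^\gamma(t)=q(\gamma t)$. Differentiation shows that $(e^\gamma,z^\gamma)$ solves the closed loop with the plant $(A,B,P)$, the regressor $\beta^\gamma$ and the gains $(\gamma\Gamma,\Sigma,K)$. This proves (b).
\end{proof}

\begin{rem}
Fix one plant of order $n\ge2$. By Theorems~\ref{thm:main} and~\ref{thm:div}(b), condition (ii) is necessary and sufficient for this plant to give a UUB closed loop for all regressors, weights, bounded disturbances and adaptation rates $\gamma\Gamma$, $\gamma>0$. We do not claim necessity when both the plant and $\gamma$ are fixed.
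\end{rem}

\subsection{Sharp Bound based on Eigenvalues}\label{sec:spectral}
For $K\ge0$, the eigenvalues of $\Sigma K$ are nonnegative, and those of $\Gamma\Sigma$ are positive. Let
\[
k_-=\lambda_{\min}(\Sigma K),\quad k_+=\lambda_{\max}(\Sigma K),\quad \Delta=\sqrt{k_+}-\sqrt{k_-},\quad
\kappa=\frac{\lambda_{\max}(\Gamma\Sigma)}{\lambda_{\min}(\Gamma\Sigma)}.
\]
We call $\Delta$ the \emph{spread} of the feedthrough gain.

\begin{thm}\label{thm:spec}
Let $\Sigma>0$, $K\ge0$ and a number $\kappa\ge1$ be given. The gains $(\Gamma,\Sigma,K)$ are admissible for every $\Gamma>0$ with $\lambda_{\max}(\Gamma\Sigma)/\lambda_{\min}(\Gamma\Sigma)=\kappa$ if and only if
\begin{align}\label{eq:spec}
\frac{\kappa-1}{\kappa+1}\,\Big(\sqrt{k_+}-\sqrt{k_-}\Big)\le2.
\end{align}
\end{thm}

\begin{proof}
Let $\Sigma=\I$ and $\rho=(\kappa-1)/(\kappa+1)$.

\emph{Sufficiency.} Put $M=\Gamma^{-1}$ and $\tau=2/(\lambda_{\min}(M)+\lambda_{\max}(M))$, so that $\|\I-\tau M\|=\rho$. With $k_0=\sqrt{k_-k_+}$,
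\begin{align}\label{eq:kant}
\Delta^2K-(K-k_0\I)^2=(k_+\I-K)(K-k_-\I)\ge0.
\end{align}
This is the standard factorization behind inequalities of Kantorovich type, compare \citet{SM67}. For $x\in\mathbb C^m$ and $v=\omega Mx$,
\[
\tfrac12x^\hh\Pi(\omega)x=\|x\|^2+v^\hh Kv-\im\{v^\hh Kx\}.
\]
The numbers $v^\hh x=\omega x^\hh Mx$ and $v^\hh(K-k_0\I)Mx=\omega x^\hh M(K-k_0\I)Mx$ are real. Together with \eqref{eq:kant}, this gives
\[
\big|\im\{v^\hh Kx\}\big|=\big|\im\{v^\hh(K-k_0\I)(\I-\tau M)x\}\big|\le\rho\Delta\,(v^\hh Kv)^{1/2}\|x\|.
\]
If $\rho\Delta\le2$, the right-hand side is at most $\|x\|^2+v^\hh Kv$. So $\Pi(\omega)\ge0$, and Theorem~\ref{thm:main} applies.

\emph{Necessity.} Let $\rho\Delta>2$. Then $k_+>k_-$, and $K$ has orthonormal eigenvectors $f_-,f_+$ for these eigenvalues. For $\theta\in(0,1)$, consider the orthonormal vectors
\[
u_1=\sqrt{1-\theta}\,f_-+\sqrt\theta\,f_+,\qquad u_2=-\sqrt\theta\,f_-+\sqrt{1-\theta}\,f_+.
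\]
The numbers $k_{ij}=u_i^\top Ku_j$ are
\begin{align}\label{eq:kij}
k_{11}=(1-\theta)k_-+\theta k_+,\quad k_{22}=\theta k_-+(1-\theta)k_+,\quad k_{12}=\sqrt{\theta(1-\theta)}\,(k_+-k_-).
\end{align}
Take $\Gamma=u_1u_1^\top+\kappa(\I-u_1u_1^\top)$. The plane spanned by $u_1,u_2$ is invariant under $\Gamma$ and $K$. By Lemma~\ref{lem:two} from the Appendix, applied on this plane, condition (ii) of Theorem~\ref{thm:main} requires
\[
(\kappa-1)^2k_{12}^2\le4\big(\kappa^2k_{11}+k_{22}+2\kappa k_0\big)=4\big((1-\theta)d_1^2+\theta d_2^2\big),
\]
where $d_1=\kappa\sqrt{k_-}+\sqrt{k_+}>0$ and $d_2=\kappa\sqrt{k_+}+\sqrt{k_-}>0$. Choose $\theta=d_1/(d_1+d_2)$. The right-hand side becomes $4d_1d_2$. Since $d_1+d_2=(\kappa+1)(\sqrt{k_+}+\sqrt{k_-})$, the left-hand side becomes $\rho^2\Delta^2d_1d_2$. The inequality fails, so these gains are not admissible.
\end{proof}

For $\kappa>1$, condition \eqref{eq:spec} covers all $0\le K\le4\big(\frac{\kappa+1}{\kappa-1}\big)^2\Sigma^{-1}$. Thus the range $0\le K<4\Sigma^{-1}$ can be enlarged in every direction $K\ge0$, whichever $\Gamma$ is used.

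\subsection{Gains that are Admissible for Every Adaptation Rate}\label{sec:free}
The condition of \citet{KR24} does not involve $\Gamma$. The next theorem gives the weakest condition of this kind. Beyond it, even a linear closed loop diverges, and plants of order one are included.

\begin{thm}\label{thm:free}
Let $\Sigma>0$ and $K\ge0$. The gains $(\Gamma,\Sigma,K)$ are admissible for every $\Gamma>0$ if and only if
\begin{align}\label{eq:free}
\sqrt{\lambda_{\max}(\Sigma K)}-\sqrt{\lambda_{\min}(\Sigma K)}\le2.
\end{align}
If \eqref{eq:free} fails, there is $\Gamma>0$ with the following property. For every plant there is a constant regressor such that the solution with $e(0)=B$, $z(0)=0$, $W=0$ and $\eta\equiv0$ has unbounded $e$.
\end{thm}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:spec}. Let $\Sigma=\I$ and $\Delta>2$, and take $u_1,u_2$ as in the previous proof. By \eqref{eq:kij},
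\[
\inf_{0<\theta<1}\frac{k_{11}}{k_{12}^2}=\frac1{(k_+-k_-)^2}\inf_{0<\theta<1}\Big(\frac{k_-}{\theta}+\frac{k_+}{1-\theta}\Big)=\frac{(\sqrt{k_+}+\sqrt{k_-})^2}{(k_+-k_-)^2}=\frac1{\Delta^2}.
\]
So we can fix $\theta$ with $k_{12}^2>4k_{11}$. Let $\Gamma=\varepsilon u_1u_1^\top+\varepsilon^{-1}(\I-u_1u_1^\top)$. As $\varepsilon\searrow0$,
\[
H(1)=(\I+\Gamma)^{-1}(K+\Gamma)\ \longrightarrow\ u_1u_1^\top K+\I-u_1u_1^\top.
\]
For $d=u_1-\frac12k_{12}u_2$, this gives $d^\top H(1)d\to k_{11}-\frac14k_{12}^2<0$. Fix $\varepsilon$ with $d^\top H(1)d<0$.

For any plant, let $G(s)=B^\top P(s\I-A)^{-1}B$. With $x=(s\I-A)^{-1}B\neq0$, we have
\begin{align}\label{eq:G}
\re\{G(s)\}=\re\{s\}\,x^\hh Px+\tfrac12x^\hh Qx>0\qquad\text{for }\re\{s\}\ge0.
\end{align}
In particular $G(1)>0$. Hence a real multiple $\beta$ of $d$ satisfies $G(1)\beta^\top H(1)\beta=-1$. For this constant regressor and the stated initial values, the Laplace transform of $y$ is
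\begin{align}\label{eq:lin}
\frac{G(s)}{1+G(s)\,\beta^\top H(s)\beta}.
\end{align}
It has a pole at $s=1$. Thus $y$ is unbounded, and so is $e$.
\end{proof}

\begin{rem}
Condition \eqref{eq:free} holds if and only if
\[
r^2\,\Sigma^{-1}\le K\le(r+2)^2\,\Sigma^{-1}\quad\text{for some }r\ge0.
\]
The case $r=0$ is the closure of the range of \citet{KR24}. For $m\ge2$, any singular $K\ge0$ with $\lambda_{\max}(\Sigma K)>4$ violates \eqref{eq:free}. Their theorem therefore becomes false if $4$ is replaced by a larger constant.
\end{rem}

\section{Illustrative Example: Second Order Plant with Two Weights}\label{sec:example}
We take the error system of \citet{KR24}, with the same vector $PB$:
\[
A=\begin{pmatrix}0&1\\-1&-\sqrt2\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad P=\begin{pmatrix}2\sqrt2&1\\1&\sqrt2\end{pmatrix}.
\]
Then $Q=2\I$ and $G(s)=(\sqrt2s+1)/(s^2+\sqrt2s+1)$. The gains are
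\[
\Sigma=\I,\qquad \Gamma=\gamma\diag(1,\kappa),\qquad K=\alpha\begin{pmatrix}1&3\\3&9\end{pmatrix}
\]
with $\alpha,\gamma>0$ and $\kappa\ge1$, so that $k_-=0$ and $k_+=10\alpha$.

\subsection{Comparison of the Bounds}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:two}, the gains are admissible if and only if $9\alpha(\kappa-1)^2\le4(\kappa^2+9)$. The table lists the resulting upper limits for $\alpha$, rounded to three decimals. At $\kappa=9$ the eigenvalue bound is attained.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $\kappa=1$ & $\kappa=2$ & $\kappa=9$ & $\kappa=100$\\
\hline
$K<4\Sigma^{-1}$ & $0.400$ & $0.400$ & $0.400$ & $0.400$\\
eigenvalue bound \eqref{eq:spec} & $\infty$ & $3.600$ & $0.625$ & $0.416$\\
exact limit & $\infty$ & $5.778$ & $0.625$ & $0.454$\\
\hline
\end{tabular}
\end{center}
For an explicit unstable loop, let $\kappa=100$, $\gamma=0.1$, $\alpha=1$ and $\beta\equiv(3\ \ {-3})^\top$. Then
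\[
H(1)=\frac1{11}\begin{pmatrix}11&30\\3&19\end{pmatrix},\qquad 1+G(1)\beta^\top H(1)\beta=1-\frac{27}{11\sqrt2}<0.
\]
The denominator of \eqref{eq:lin} tends to one as $s\to\infty$, so the closed loop has a real pole larger than one.

\subsection{Divergence that Linear Analysis does not Detect}
Let $\kappa=2$ and $\alpha=5.8$, which exceeds the exact limit $52/9$. By Theorem~\ref{thm:div}(b), for each large $\gamma$ some smooth bounded regressor causes divergence. Nevertheless, every constant regressor gives an exponentially stable linear loop for every $\gamma>0$.

To see this, let $\nu=\gamma^2/\omega^2$ for $\omega\ne0$, and put $r_1=1/(1+\nu)$ and $r_2=1/(1+4\nu)$. The symmetric part of the real part of $H(\jj\omega)$ is
\[
\begin{pmatrix}r_1(\alpha+\nu)&\frac32\alpha(r_1+r_2)\\ \frac32\alpha(r_1+r_2)&r_2(9\alpha+4\nu)\end{pmatrix}.
\]
Its diagonal is positive. Its determinant, divided by $(r_1r_2\nu)^2$, is
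\[
(13\alpha+4\nu)(\nu^{-1}+5+4\nu)-\tfrac{81}4\alpha^2\ \ge\ 117\alpha+4-\tfrac{81}4\alpha^2=1.39>0.
\]
For each $\beta\in\R^2$, the stable proper function $\beta^\top H\beta$ thus has nonnegative real part on the imaginary axis, and hence in the closed right half-plane. By \eqref{eq:G}, the function $1+G\beta^\top H\beta=G\,(G^{-1}+\beta^\top H\beta)$ has no zero there. The characteristic polynomial of the loop is this function times $\det(s\I-A)\det(s\I+\Gamma)$, so it is Hurwitz. Constant regressors therefore do not suffice in Theorem~\ref{thm:div}.

\section{Conclusion}
For symmetric gains with $\Gamma,\Sigma>0$, the PI update law with $\sigma$-modification guarantees ultimate boundedness for all plants and all locally bounded regressors exactly when it is positive real. For $K\ge0$, a limit on the feedthrough arises only if $\Gamma^{-1}K\Sigma$ is not symmetric. The sharp eigenvalue bound restricts the spread of the gain to $2(\kappa+1)/(\kappa-1)$, and to $2$ if nothing is known about the adaptation rate. The range $0\le K<4\Sigma^{-1}$ is contained in the latter condition, and its constant is optimal for two or more weights. For one fixed plant together with one fixed adaptation rate, the stability region may be larger than the admissible set. We have not determined that region.

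\section*{Appendix}
We use the KYP lemma in the following form, see \citet[Theorem~1]{Ra96}. Let $(A_0,B_0)$ be a real controllable pair, let $A_0$ have no imaginary eigenvalues, and let $\ell(w,u)$ be a real quadratic form, extended to complex vectors as a Hermitian form. Suppose that $\ell((\jj\omega\I-A_0)^{-1}B_0u,u)\ge0$ for all complex $u$ and all $\omega\in\R\cup\{\infty\}$. Then there is a real symmetric $X$ with $\ell(w,u)+2w^\top X(A_0w+B_0u)\ge0$ for all real $w,u$.

\begin{lem}\label{lem:kyp}
If $\Pi(\omega)\ge0$ for all $\omega\in\R$, then $L(X)\ge0$ for some $0<X\in\mathrm S^m$.
\end{lem}

\begin{proof}
Let $\Sigma=\I$. Letting $\omega\to\infty$ in \eqref{eq:Pi} shows $K\ge0$. Take $A_0=-\Gamma$, $B_0=\Gamma$ and $\ell(w,u)=\zeta^\hh L(0)\zeta$, where $\zeta=(w^\top\ v^\top)^\top$ and $v=u-w$. For $w=(\jj\omega\I+\Gamma)^{-1}\Gamma u$ we have $v=\jj\omega\Gamma^{-1}w$ and $\ell=w^\hh\Pi(\omega)w\ge0$. At $\omega=\infty$ we have $\ell=2u^\hh Ku\ge0$. Since $A_0w+B_0u=\Gamma v$, the KYP lemma gives $X\in\mathrm S^m$ with $L(X)\ge0$.

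It remains to make $X$ positive definite. For real $v=w$ we get $\zeta^\top L(X)\zeta=2w^\top\Gamma Xw$. Evaluating this at eigenvectors of $X$ shows $X\ge0$. If $w\in\mathcal N=\ker X$, the expression vanishes, and so $L(X)\zeta=0$. The two block rows of this equation are
\[
X\Gamma w+w-Kw=0,\qquad Kw-w=0.
\]
Thus $K=\I$ on $\mathcal N$, and $\Gamma\mathcal N\subseteq\mathcal N$. The symmetric matrices $\Gamma,K,X$ are therefore block diagonal with respect to $\mathcal N\oplus\mathcal N^\perp$, and $L(X)$ splits accordingly. Replace the zero block of $X$ on $\mathcal N$ by the restriction of $2\Gamma^{-1}$. The part of $L(X)$ belonging to $\mathcal N$ becomes $2\I$, the other part is unchanged, and the new $X$ is positive definite.
\end{proof}

\begin{lem}\label{lem:two}
Let $m=2$, $\Sigma=\I$, $\Gamma=\diag(\gamma_1,\gamma_2)>0$ and $K=(k_{ij})\ge0$. Then $\Pi(\omega)\ge0$ for all $\omega\in\R$ if and only if
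\[
(\gamma_1-\gamma_2)^2k_{12}^2\le4\big(\gamma_2^2k_{11}+\gamma_1^2k_{22}+2\gamma_1\gamma_2\sqrt{\det K}\big).
\]
\end{lem}

\begin{proof}
The diagonal of $\Pi(\omega)$ is positive, so $\Pi(\omega)\ge0$ is equivalent to $\det\Pi(\omega)\ge0$. This holds at $\omega=0$. For $\omega\ne0$,
\[
\frac{\gamma_1^2\gamma_2^2}{4\omega^2}\det\Pi(\omega)=\frac{\gamma_1^2\gamma_2^2}{\omega^2}+\omega^2\det K+\gamma_2^2k_{11}+\gamma_1^2k_{22}-\tfrac14(\gamma_1-\gamma_2)^2k_{12}^2.
\]
The sum of the first two terms has the infimum $2\gamma_1\gamma_2\sqrt{\det K}$.
\end{proof}

\end{document}
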